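# The Radius of the Aubin Property in Arbitrary Banach Spaces and the Local Sharpness of Kantorovich-type Bounds for Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-local theorems for Newton-like methods use the set-valued part of a generalized equation only through the modulus of the Aubin property. We ask whether a particular operator can admit better theorems.

For every closed-graph operator between arbitrary Banach spaces, we prove that the Lyusternik–Graves estimate is an equality for all bounded $q$-Lipschitz perturbations outside a $\sigma$-porous set. Equality holds simultaneously on any prescribed separable part of the graph. This gives the radius formula for Lipschitz perturbations and answers a question of Ioffe, previously settled for Asplund spaces.

We also determine the worst-case distance from the starting point to the solution set, in the limit of small scales near a point with nonzero modulus. It is the smallest root of the scalar majorant equation, except possibly in the tangent case. With differentiable data, the corresponding lower bound holds for all operators if and only if the domain is an Asplund space.

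*Key words and phrases.* Generalized equation; Newton-like methods; Aubin property; radius of metric regularity; majorizing sequence; Asplund space.

## 1. Introduction

Throughout, $B_1$ and $B_2$ are nonzero real Banach spaces, $F:B_1\to B_2$ is continuous, and $G:B_1\rightrightarrows B_2$ has closed graph. The generalized equation

$$F(x)+G(x)\ni 0 \tag{1.1}$$

goes back to Robinson [19], and its solution by Newton's method to Josephy [16]. Regmi, Argyros, George and Warden [18] treat the Newton, modified Newton, secant and related methods together, in the form

$$F(x_n)+L(x_n)(x_{n+1}-x_n)+G(x_{n+1})\ni 0,\qquad n=0,1,2,\dots \tag{1.2}$$

They compare $L(x)$ with a fixed bounded linear operator $M$. Put

$$Q=M+G,\qquad g(x)=F(x)-F(x_0)-M(x-x_0),\qquad v=Mx_0-F(x_0).$$

Then (1.1) becomes

$$g(x)+Q(x)\ni v. \tag{1.3}$$

Kantorovich-type theorems [1, 4, 18] assume that $Q^{-1}$ has the Aubin property with a modulus $\lambda$. They require the perturbations of $Q$ to have Lipschitz constants below $1/\lambda$, and they bound the iterates by a scalar majorizing sequence.

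Sharpness is usually tested on scalar equations with $G=\{0\}$. Such a test says nothing about the operator $G$ in a given application. Could a particular $G$ tolerate larger perturbations, or force the solutions to be closer, than its modulus predicts?

The first half of this question asks whether

$$\inf\{\operatorname{lip}(g;\bar x):\ g\text{ destroys the Aubin property at }\bar x\}=\frac1{\text{exact modulus}}, \tag{1.4}$$

where $\operatorname{lip}(g;\bar x)$ is the infimum of the Lipschitz constants of $g$ on neighborhoods of $\bar x$. The following cases are known.

**Finite-dimensional spaces** [7]: Dontchev, Lewis and Rockafellar proved (1.4), and showed that linear perturbations suffice.

**Linear perturbations in infinite dimensions** [15]: Ioffe showed that they need not suffice, even in Hilbert space.

**Single-valued continuous operators** [14]: Ioffe proved (1.4) for Lipschitz perturbations. His question about set-valued operators dates from this work of 2003.

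**Asplund spaces** [12]: Gfrerer and Kruger proved (1.4) for set-valued operators when both spaces are Asplund. For other Banach spaces they obtained an upper bound on the radius. Theirs is the closest earlier work.

We prove the following results for closed-graph operators.

1. In arbitrary Banach spaces, the scalar majorant equation gives the exact worst-case distance to a solution for each individual $Q$. This is a statement about small scales near a point with nonzero modulus, and the tangent case is excluded (Theorem 3.2).
2. Formula (1.4) holds in arbitrary Banach spaces. Moreover, a typical Lipschitz perturbation causes the largest possible loss of regularity at all points of a given separable part of the graph at once (Theorem 3.4 and Corollary 3.5).
3. With differentiable $F$, the lower bound in the first statement holds for every $Q$ if and only if $B_1$ is Asplund. The space $B_2$ plays no role (Theorem 3.8).
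4. Linear perturbations suffice in (1.4) for every $Q$ if and only if both spaces are finite-dimensional (Theorem 3.9).

Several tools are borrowed. The use of Ekeland's principle on the graph follows Ioffe [13], and perturbations concentrated near almost extremal points occur in [12, 14]. The convergence proof is the standard majorant argument [20]. Category and porosity arguments for Lipschitz maps appear in [2, 3], and rough norms are used to characterize Asplund spaces in [11].

Section 2 collects the definitions and quoted results. Section 3 contains the theorems and their proofs, and Section 4 concludes.

## 2. Mathematical Background

We write $H[x,\rho]$ for a closed ball and $t_+=\max\{t,0\}$. The distance from $x$ to a set $C$ is $d(x,C)$, and $\inf\emptyset=+\infty$.

**Definition 2.1.** Let $Q:B_1\rightrightarrows B_2$ have closed graph, and let $\bar p=(\bar x,\bar y)\in\operatorname{gph}Q$. The inverse $Q^{-1}$ has the *Aubin property* at $\bar p$ with modulus $\lambda>0$ if there are $\alpha,\beta>0$ such that

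$$d(x,Q^{-1}(v))\le\lambda\|v-y\|\quad\text{for all }y,v\in H[\bar y,\beta],\ x\in Q^{-1}(y)\cap H[\bar x,\alpha]. \tag{2.1}$$

The *rate* $\mu(Q;\bar p)\in[0,+\infty]$ is the supremum of $1/\lambda$ over these moduli. It is $0$ if there are none.

Thus the rate is the reciprocal of the exact modulus of metric regularity [8]. The operator $Q$ is *strongly regular* at $\bar p$ if $Q^{-1}$ has a single-valued Lipschitz localization there.

For continuous $g$ and $p=(x,y)\in\operatorname{gph}Q$, the symbol $\mu(Q+g;p)$ denotes the rate of $Q+g$ at $(x,y+g(x))$. An estimate (2.1) remains valid, with smaller balls, at nearby points of the graph. Hence $p\mapsto\mu(Q+g;p)$ is lower semicontinuous.

**THEOREM 2.2** (Lyusternik–Graves–Milyutin; [8, Sections 5E and 5F]). *If $g$ is $q$-Lipschitz near $\bar x$, then*

$$\mu(Q+g;\bar p)\ge\mu(Q;\bar p)-q.$$

*If $Q$ is strongly regular at $\bar p$ and $q<\mu(Q;\bar p)$, then $Q+g$ is strongly regular at the corresponding point.*

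**THEOREM 2.3** (Ekeland [9]). *Let $(X,m)$ be a complete metric space, let $f:X\to[0,\infty)$ be continuous, and let $z_0\in X$. There is $z\in X$ with*

$$f(z)+m(z,z_0)\le f(z_0),\qquad f(z)\le f(z')+m(z',z)\quad\text{for all }z'\in X.$$

A Banach space is *Asplund* if all its separable subspaces have separable duals. Reflexive spaces are Asplund, whereas $C[0,1]$, $L^1[0,1]$ and $L^\infty[0,1]$ are not. Part (i) below is a special case of the fuzzy sum rule [10], [17, Theorem 2.33]. Part (ii) is in [5, Section I.5].

**THEOREM 2.4.** (i) *Let $B_1$ be Asplund. Let $\psi:B_1\to[-\infty,\infty)$ be upper semicontinuous, with $\psi(a')=0$ and $\psi(x)\le r\|x-a'\|$ for all $x$. For each $\delta>0$ there are $a\in H[a',\delta]$ and $\xi\in B_1^*$ such that $|\psi(a)|\le\delta$, $\|\xi\|\le r+\delta$ and*

$$\psi(x)\le\psi(a)+\langle\xi,x-a\rangle+o(\|x-a\|)\quad\text{as }x\to a.$$

(ii) *If $B_1$ is not Asplund, there are an equivalent norm $|\cdot|$ and $\gamma>0$ such that*

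$$\limsup_{z\to0}\frac{|x+z|+|x-z|-2|x|}{\|z\|}\ge\gamma\quad\text{for every }x\in B_1. \tag{2.2}$$

We also use the Josefson–Nissenzweig theorem [6, Chapter XII]: the dual of an infinite-dimensional Banach space contains a weak*-null sequence of unit vectors.

**Definition 2.5.** A subset $E$ of a metric space is *porous* if there is $\theta>0$ such that every ball of sufficiently small radius $\rho$ contains a ball of radius $\theta\rho$ disjoint from $E$. A set covered by countably many porous sets is *$\sigma$-porous*.

In a complete metric space, the complement of a $\sigma$-porous set is residual, and hence dense.

## 3. Convergence

The following conditions describe the semi-local problem.

$(A_1)$ The operator $Q$ has closed graph, $\bar p=(\bar x,\bar y)\in\operatorname{gph}Q$, and $\mu:=\mu(Q;\bar p)<\infty$.

$(A_2)$ The number $\eta$ is positive, and $w:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing. Set $h(t)=\int_0^tw(\tau)\,d\tau$ and

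$$t_-=\inf\{t\ge0:\eta+h(t)\le\mu t\},\qquad t^+=\inf\{t\ge0:\eta+h(t)<\mu t\}.$$

$(A_3)$ *Data at scale $\varepsilon>0$* consist of a point $(x_0,y_0)\in\operatorname{gph}Q$, a vector $v\in H[y_0,\varepsilon\eta]$, and a map $g:B_1\to B_2$ with $g(x_0)=0$ and

$$\|g(x)-g(z)\|\le w(t)\|x-z\|\quad\text{for }t\ge 0,\ x,z\in H[x_0,\varepsilon t].$$

Since $h$ is convex, $t_-=t^+$ unless $\eta+h(t)-\mu t$ has minimum exactly zero. We call this exception the *tangent case*.

The parameter $\varepsilon$ is needed because the Aubin property is local. Rescaling leaves the Kantorovich conditions unchanged. For instance, if $w(t)=Kt$, the product of the second-order constant $K/\varepsilon$ and the residual bound $\varepsilon\eta$ is always $K\eta$.

Define the worst-case distance to the solution set by

$$\Delta=\lim_{\delta\downarrow0}\ \sup\ \frac{d\big(x_0,(Q+g)^{-1}(v)\big)}{\varepsilon}. \tag{3.1}$$

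The supremum is over all data with $\varepsilon\le\delta$, $\|x_0-\bar x\|\le\delta$ and $\|y_0-\bar y\|\le\delta$.

The lower bounds rest on the following lemma. It finds a segment in $B_2$ along which $Q$ is no better than the scalar map $t\mapsto rt$.

**LEMMA 3.1.** *Assume $(A_1)$, and let $r>\mu$. Every neighborhood of $\bar p$ contains a point $(a,b)\in\operatorname{gph}Q$ for which there are a unit vector $u\in B_2$ and $\ell>0$ such that, for all $x\in B_1$ and $e\in B_2$,*

$$b+su+e\in Q(x),\quad 0\le s\le\ell\quad\Longrightarrow\quad s\le r\|x-a\|+3\|e\|. \tag{3.2}$$

*Proof.* The Aubin property with modulus $1/r$ fails. Hence there are $(x',y')\in\operatorname{gph}Q$ and $v$, as close as we wish to $\bar p$ and $\bar y$ respectively, with

$$d(x',Q^{-1}(v))>\delta/r,\qquad \delta:=\|v-y'\|.$$

The graph of $Q$ is complete in the metric

$$m\big((x,y),(\tilde x,\tilde y)\big)=\max\{r\|x-\tilde x\|,\tfrac12\|y-\tilde y\|\}.$$

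Apply Theorem 2.3 to $(x,y)\mapsto\|y-v\|$, starting at $(x',y')$. We obtain $(a,b)\in\operatorname{gph}Q$ with $\|a-x'\|\le\delta/r$, $\|b-v\|\le\delta$ and

$$\|b-v\|\le\|y-v\|+m\big((x,y),(a,b)\big)\quad\text{for all }(x,y)\in\operatorname{gph}Q. \tag{3.3}$$

The first bound shows that $v\notin Q(a)$, so $b\ne v$. Set $\ell=\|v-b\|$ and $u=(v-b)/\ell$.

If $y=b+su+e\in Q(x)$ and $0\le s\le\ell$, then $\|y-v\|\le\ell-s+\|e\|$. By (3.3),

$$s-\|e\|\le\max\{r\|x-a\|,\tfrac12(s+\|e\|)\}.$$

Thus $s\le r\|x-a\|+\|e\|$ or $s\le3\|e\|$. Either inequality gives (3.2). □

**THEOREM 3.2.** *Assume $(A_1)$ and $(A_2)$.*

(i) *Let $0<c<\mu$, and suppose that $\eta+h(t)=ct$ has a smallest positive root $s^*$. Define*

$$s_0=0,\qquad s_{n+1}=\frac{\eta+h(s_n)}{c}.$$

*For all data with $\varepsilon$ sufficiently small and $(x_0,y_0)$ sufficiently near $\bar p$, the method*

$$g(x_n)+Q(x_{n+1})\ni v, \tag{3.4}$$

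*which is (1.2) with $L\equiv M$, admits a sequence converging to a solution $x^*$ of (1.3). Moreover,*

$$\|x_{n+1}-x_n\|\le\varepsilon(s_{n+1}-s_n),\qquad\|x^*-x_n\|\le\varepsilon(s^*-s_n). \tag{3.5}$$

(ii) *Let $0<R<t_-$. Every neighborhood of $\bar p$ contains a point $(x_0,y_0)$ of the graph at which, for every sufficiently small $\varepsilon$, there are data such that (1.3) has no solution in $H[x_0,\varepsilon R]$.*

*Consequently $t_-\le\Delta\le t^+$. Outside the tangent case, $\Delta$ is the smallest root of $\eta+h(t)=\mu t$, and $\Delta=+\infty$ if there is no root.*

*Proof.* (i) The sequence $s_n$ increases to $s^*$. Suppose that $\|x-x_0\|\le\varepsilon t$ and $\|z-x\|\le\varepsilon(t'-t)$. Subdivide the segment $[x,z]$, apply $(A_3)$ on each part, and pass to the limit in the Riemann sums. This gives

$$\|g(z)-g(x)\|\le\varepsilon\big(h(t')-h(t)\big). \tag{3.6}$$

Choose $\lambda<1/c$ and $\alpha,\beta$ for which (2.1) holds. For the data under consideration we may assume

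$$H[x_0,\varepsilon s^*]\subset H[\bar x,\alpha],\qquad H[y_0,\varepsilon cs^*]\subset H[\bar y,\beta].$$

Put $y_{n+1}=v-g(x_n)$. We construct $x_{n+1}\in Q^{-1}(y_{n+1})$ by induction so that

$$c\|x_{n+1}-x_n\|\le\|y_{n+1}-y_n\|\le\varepsilon c(s_{n+1}-s_n). \tag{3.7}$$

For $n=0$, the second inequality is $\|v-y_0\|\le\varepsilon\eta$. For $n\ge1$, it follows from (3.6) and the earlier steps. By summation, $x_n\in H[x_0,\varepsilon s^*]$ and $y_n,y_{n+1}\in H[y_0,\varepsilon cs^*]$. Since $\lambda<1/c$, (2.1) supplies $x_{n+1}$ satisfying the first inequality. If $y_{n+1}=y_n$, we take $x_{n+1}=x_n$.

By (3.7), the sequence converges and satisfies (3.5). Its limit solves (1.3), because $g$ is continuous and the graph of $Q$ is closed.

(ii) By compactness, there is $r>\mu$ with

$$\eta+h(t)>rt\quad\text{for }0\le t\le R. \tag{3.8}$$

Take $a,b,u,\ell$ from Lemma 3.1. For $\varepsilon(\eta+h(R))\le\ell$, define

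$$(x_0,y_0)=(a,b),\qquad v=b+\varepsilon\eta u,\qquad g(x)=-\varepsilon\,h\big(\|x-a\|/\varepsilon\big)\,u.$$

These data satisfy $(A_3)$. Suppose that $x$ solves (1.3) and $t=\|x-a\|/\varepsilon\le R$. Then $b+\varepsilon(\eta+h(t))u\in Q(x)$. Now (3.2) gives $\eta+h(t)\le rt$, contrary to (3.8).

Part (ii) gives $\Delta\ge t_-$. If $\eta+h(R)<\mu R$, then (i) applies with some $c<\mu$ and $s^*\le R$. Hence $\Delta\le t^+$. □

**REMARK 3.3.** For $w(t)=Kt$ with $K>0$, the theorem gives

$$\Delta=\frac{\mu-\sqrt{\mu^2-2K\eta}}{K}\ \text{ if }2K\eta<\mu^2,\qquad \Delta=+\infty\ \text{ if }2K\eta>\mu^2.$$

So Kantorovich's constant and radius are locally sharp for each $Q$ satisfying $(A_1)$.

Part (ii) also applies to every method of the form (1.2). For the data constructed there, any solution $x^*$ and any iterates with $\|x_n-x_0\|\le\varepsilon s_n$ satisfy

$$\|x^*-x_n\|>\varepsilon(R-s_n).$$

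If $t^+<\infty$, letting $c\uparrow\mu$ and $R\uparrow t_-$ shows that the error bound in (3.5) is asymptotically attained for every fixed $n$.

We turn to the radius problem, in which the reference point may not move. For $q>0$, let $\mathcal L_q$ be the set of bounded $q$-Lipschitz maps $B_1\to B_2$. It is complete in the supremum metric.

**THEOREM 3.4.** *Let $B_1,B_2$ be arbitrary Banach spaces, let $Q$ have closed graph, and let $\Gamma$ be a separable subset of $\operatorname{gph}Q$. For all $g\in\mathcal L_q$ outside a $\sigma$-porous set,*

$$\mu(Q+g;p)=\big(\mu(Q;p)-q\big)_+\quad\text{for every }p\in\Gamma. \tag{3.9}$$

*In particular, if the spaces are separable, one may take $\Gamma=\operatorname{gph}Q$.*

*Proof.* The inequality "$\ge$" holds for all $g$ by Theorem 2.2. This also settles the points of infinite rate. We prove the reverse inequality in three steps.

*Step 1: inserting a cone.* For $\kappa>0$, let $P(x)=(1-\kappa/\|x\|)_+\,x$, with $P(0)=0$. Then $\|P(x)-x\|\le\kappa$.

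The map $P$ is nonexpansive in every norm. Indeed, if $\kappa\le\|x\|\le\|z\|$, then

$$P(z)-P(x)=\Big(1-\frac\kappa{\|z\|}\Big)(z-x)+\frac{\kappa}{\|z\|}\big(\|z\|-\|x\|\big)\frac{x}{\|x\|},$$

which has norm at most $\|z-x\|$. If $\|x\|\le\kappa\le\|z\|$, then $\|P(z)-P(x)\|=\|z\|-\kappa\le\|z-x\|$. On $H[0,\kappa]$ the map vanishes.

Given $g_0\in\mathcal L_q$, a point $a$, a unit vector $u$ and $\rho>0$, take $\kappa=2\rho$ and put

$$g_\rho(x)=g_0\big(a+P(x-a)\big)-q\min\{\|x-a\|,(2\rho-\|x-a\|)_+\}\,u.$$

Both terms are $q$-Lipschitz. The first is constant for $\|x-a\|\le2\rho$, and the second vanishes for $\|x-a\|\ge2\rho$. Splitting a segment at the sphere $\|x-a\|=2\rho$ shows that $g_\rho\in\mathcal L_q$. Furthermore,

$$\|g_\rho-g_0\|_\infty\le3q\rho,\qquad g_\rho(a)-g_\rho(x)=q\|x-a\|u\quad\text{on }H[a,\rho]. \tag{3.10}$$

*Step 2: one point.* Fix $p\in\operatorname{gph}Q$ with $\mu=\mu(Q;p)<\infty$. For $j\ge1$, set

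$$r_j=\mu+\frac1j,\qquad c_j=(r_j-q)_++\frac1j.$$

Lemma 3.1, with $r=r_j$, gives $a_j,b_j,u_j,\ell_j$ such that $(a_j,b_j)\to p$. Let $E_j$ be the set of $g\in\mathcal L_q$ for which

$$g(x)+Q(x)\ni b_j+g(a_j)+c_j\rho\,u_j \tag{3.11}$$

has a solution in $H[a_j,\rho]$ for every $\rho\in(0,1/j)$.

We claim that $E_j$ is porous. Let $g_0\in\mathcal L_q$ and $0<\rho<\min\{1/j,\ \ell_j/(c_j+q)\}$. Form $g_\rho$ with $a=a_j$ and $u=u_j$. Suppose that $\|g-g_\rho\|_\infty\le\rho/(7j)$ and that $x\in H[a_j,\rho]$ solves (3.11). By (3.10),

$$b_j+\big(c_j\rho+q\|x-a_j\|\big)u_j+e\in Q(x)\quad\text{with }\|e\|\le\frac{2\rho}{7j}.$$

Then (3.2) yields

$$c_j\rho\le(r_j-q)\|x-a_j\|+\frac{6\rho}{7j}<c_j\rho,$$

which is impossible. So the ball of radius $\rho/(7j)$ about $g_\rho$ misses $E_j$. It lies in the ball of radius $(3q+1)\rho$ about $g_0$. This proves the claim.

Now let $g\notin\bigcup_jE_j$. For each $j$, there is $\rho_j\in(0,1/j)$ such that (3.11), with $\rho=\rho_j$, has no solution in $H[a_j,\rho_j]$. Suppose that $(Q+g)^{-1}$ has the Aubin property with modulus $\lambda$ at the point corresponding to $p$. Then $\rho_j\le\lambda c_j\rho_j$ for all large $j$. Hence $1/\lambda\le\lim c_j=(\mu-q)_+$, and (3.9) holds at $p$.

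*Step 3: all points of $\Gamma$.* For each positive rational $\tau$, choose a countable dense subset $D_\tau$ of

$$\Gamma_\tau=\{p\in\Gamma:\mu(Q;p)<\tau\}.$$

Discard the exceptional sets of Step 2 for all points of all the sets $D_\tau$. Their union is $\sigma$-porous.

For every remaining $g$, we have $\mu(Q+g;p)\le(\tau-q)_+$ on $D_\tau$. Lower semicontinuity extends this inequality to $\Gamma_\tau$. Letting $\tau\downarrow\mu(Q;p)$ completes the proof. □

**COROLLARY 3.5** (Radius theorem). *Let $Q$ be a closed-graph operator between arbitrary Banach spaces, let $\bar p=(\bar x,\bar y)\in\operatorname{gph}Q$, and put $\mu=\mu(Q;\bar p)$. Then*

$$\inf\{\operatorname{lip}(g;\bar x):\ g\text{ Lipschitz},\ g(\bar x)=0,\ \mu(Q+g;\bar p)=0\}=\mu. \tag{3.12}$$

*If $\mu<\infty$, then for every $q\in[0,\mu]$ there is a globally $q$-Lipschitz map $g$ with*

$$g(\bar x)=0,\qquad\operatorname{lip}(g;\bar x)=q,\qquad\mu(Q+g;\bar p)=\mu-q.$$

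*If $Q$ is strongly regular at $\bar p$, the radius of strong regularity under Lipschitz perturbations also equals $\mu$.*

*Proof.* Theorem 2.2 gives the lower bound for both radii, which settles the case $\mu=\infty$. Let $\mu<\infty$. For $q=0$, take $g=0$. For $0<q\le\mu$, choose $g$ from Theorem 3.4 with $\Gamma=\{\bar p\}$, and subtract the constant $g(\bar x)$. Theorem 2.2 excludes $\operatorname{lip}(g;\bar x)<q$.

The choice $q=\mu$ destroys the Aubin property, and therefore also strong regularity. □

**REMARK 3.6.** Separability of $\Gamma$ cannot be dropped from Theorem 3.4. Let $I$ be uncountable, and define $Q:\mathbb R\rightrightarrows\ell_2(I)$ by

$$Q(x)=\{y:\ y_i\le1+x\text{ for all }i\in I\}.$$

Let $e_i$ be the $i$-th unit vector. Near $(0,e_i)$ only the $i$-th inequality matters, and the rate is $1$. A continuous map $g:\mathbb R\to\ell_2(I)$ has only countably many coordinates that are not identically zero. For all other $i$, the rate at $(0,e_i)$ is unchanged.

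The perturbations above need not be differentiable. Newton's method concerns differentiable $F$ and $M=F'(x_0)$, which leads to a smaller class of data.

$(A_4)$ The function $w$ is subadditive and $w(0)=0$. The map $g$ is Fréchet differentiable, $g(x_0)=0$, $g'(x_0)=0$, and

$$\|g'(x)-g'(z)\|\le w(\|x-z\|/\varepsilon)\quad\text{for all }x,z\in B_1.$$

Such a map satisfies the inequality in $(A_3)$. Let $\Delta_1$ be defined by (3.1) using only these data. Then $\Delta_1\le\Delta\le t^+$. For the lower bound we must replace the norm in (3.2) by a linear functional.

**LEMMA 3.7.** *Assume $(A_1)$, let $B_1$ be Asplund, and let $r>\mu$. Every neighborhood of $\bar p$ contains a point $(a,b)\in\operatorname{gph}Q$ for which there are a unit vector $u$, a number $\ell>0$ and $\xi\in B_1^*$ with $\|\xi\|<r$ such that*

$$b+su\in Q(x),\quad|s|\le\ell\quad\Longrightarrow\quad s\le\langle\xi,x-a\rangle+o(\|x-a\|). \tag{3.13}$$

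*The remainder does not depend on $s$.*

*Proof.* Choose $r'\in(\mu,r)$, and take $a',b',u,\ell'$ from Lemma 3.1 for $r'$. Define

$$\psi(x)=\max\{s\in[-\ell',\ell']:\ b'+su\in Q(x)\},$$

with value $-\infty$ if the set is empty. Since the graph is closed and the interval is compact, the maximum is attained and $\psi$ is upper semicontinuous. By (3.2), $\psi(a')=0$ and $\psi(x)\le r'\|x-a'\|$.

Apply Theorem 2.4(i) with a small $\delta<\min\{r-r',\ell'/2\}$, and put $b=b'+\psi(a)u$ and $\ell=\ell'/2$. If $b+su\in Q(x)$ and $|s|\le\ell$, then $\psi(a)+s\le\psi(x)$. This gives (3.13). □

**THEOREM 3.8.** *For any nonzero Banach spaces $B_1,B_2$, the following are equivalent.*

(a) *The space $B_1$ is Asplund.*

(b) *For all $Q,\bar p,\eta,w$ satisfying $(A_1)$ and $(A_2)$, with $w$ as in $(A_4)$, one has $\Delta_1\ge t_-$.*

(c) *Whenever $(A_1)$ holds and $r>\mu$, every neighborhood of $\bar p$ contains a point $p\in\operatorname{gph}Q$ such that $\mu(Q+A;p)=0$ for some bounded linear $A$ with $\|A\|<r$.*

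*If $B_1$ is not Asplund, there are $Q,\bar p$ satisfying $(A_1)$ and $c>0$ such that, for every Fréchet differentiable $g:B_1\to B_2$,*

$$d\big(x,(Q+g)^{-1}(v)\big)\le\frac{\|v-y\|}{c}\quad\text{for all }(x,y)\in\operatorname{gph}(Q+g),\ v\in B_2. \tag{3.14}$$

*Proof.* (a)⇒(b). Let $0<R<t_-$, choose $r>\mu$ satisfying (3.8), and apply Lemma 3.7. Take $(x_0,y_0)=(a,b)$, $v=b+\varepsilon\eta u$ and

$$g(x)=-\varepsilon\,h(\tau(x))\,u,\qquad\tau(x)=\frac{\langle\xi,x-a\rangle_+}{r\varepsilon}.$$

Since $w(0)=0$, the map $g$ is continuously differentiable, with

$$g'(x)z=-\frac{w(\tau(x))}{r}\langle\xi,z\rangle u.$$

Subadditivity of $w$ and $\|\xi\|<r$ give $(A_4)$.

Suppose that $x\in H[a,\varepsilon R]$ solves (1.3). Then $\tau=\tau(x)\in[0,R]$ and $b+\varepsilon(\eta+h(\tau))u\in Q(x)$. By (3.13),

$$\eta+h(\tau)\le r\tau+o(1)\quad\text{as }\varepsilon\to0,$$

uniformly in such $x$. For small $\varepsilon$ this contradicts (3.8). Hence $\Delta_1\ge R$.

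(a)⇒(c). Apply Lemma 3.7, and put $p=(a,b)$ and $Ax=-\langle\xi,x\rangle u$. Suppose that $\mu(Q+A;p)>0$. For small $t>0$, there is then $x_t$ with $\|x_t-a\|=O(t)$ and $b+Aa+tu\in Ax_t+Q(x_t)$. This means that

$$b+\big(t+\langle\xi,x_t-a\rangle\big)u\in Q(x_t).$$

Now (3.13) gives $t\le o(t)$, a contradiction.

Finally, let $B_1$ not be Asplund. Take $|\cdot|$ and $\gamma$ from Theorem 2.4(ii), with $|x|\le C\|x\|$. Choose $y^*\in B_2^*$ and $u\in B_2$ with $\|y^*\|=\|u\|=\langle y^*,u\rangle=1$. Define

$$Q(x)=\{y:\langle y^*,y\rangle\le|x|\},\qquad\bar p=(0,0),\qquad c=\gamma/3.$$

If $tu\in Q(x)$, then $t\le C\|x\|$. Thus $\mu\le C$.

Given $g,x,y,v$ as in (3.14), put

$$f(z)=\big(\langle y^*,v-g(z)\rangle-|z|\big)_+.$$

Then $f(x)\le\|v-y\|$. Theorem 2.3 gives $z$ with $c\|z-x\|\le\|v-y\|$ and

$$f(z)\le f(z\pm k)+c\|k\|\quad\text{for all }k\in B_1.$$

If $f(z)>0$, add these two inequalities for small $k$ and use the differentiability of $g$. We obtain

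$$|z+k|+|z-k|-2|z|\le2c\|k\|+o(\|k\|),$$

contrary to (2.2). Hence $f(z)=0$, that is, $v\in g(z)+Q(z)$. This proves (3.14).

Estimate (3.14) rules out (c). It also gives $\Delta_1\le\eta/c$ for every $w$. But $t_-=+\infty$ when $w(t)=Kt$ and $2K\eta>C^2$. So (b) fails as well. □

In (c), the point $p$ may differ from $\bar p$. The last theorem shows that this freedom is necessary in every infinite-dimensional setting. It extends Ioffe's example [15].

**THEOREM 3.9.** *Formula (3.12), restricted to bounded linear perturbations $g(x)=A(x-\bar x)$, holds for every closed-graph $Q$ and every $\bar p$ if and only if $B_1$ and $B_2$ are both finite-dimensional. Otherwise, there is a closed-graph $Q$ with $\mu(Q;(0,0))<\infty$ and*

$$\mu(Q+A;(0,0))\ge\tfrac14\quad\text{for every bounded linear }A.$$

*Proof.* The finite-dimensional statement is the radius theorem of [7].

*Case 1: $\dim B_2=\infty$.* Choose a weak*-null sequence of unit vectors $y_k^*\in B_2^*$. Choose also $\xi\in B_1^*$ and $z\in B_1$ with $\|\xi\|=\|z\|=\langle\xi,z\rangle=1$. Define

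$$Q(x)=\{y:\ \langle y_k^*,y\rangle\le\langle\xi,x\rangle+1/k\text{ for all }k\ge1\}.$$

There are $v_k$ with $\|v_k\|=4/k$ and $\langle y_k^*,v_k\rangle\ge2/k$. Then $d(0,Q^{-1}(v_k))\ge1/k$, so the rate at the origin is at most $4$.

Given $A$, choose $k_0$ with $|\langle y_k^*,Az\rangle|\le1/2$ for $k\ge k_0$. Let $y\in(Q+A)(x)$ and $v\in B_2$, and put $x'=x+2\|v-y\|z$. For $k\ge k_0$,

$$\langle y_k^*,v-Ax'\rangle\le\langle y_k^*,y-Ax\rangle+2\|v-y\|\le\langle\xi,x'\rangle+1/k.$$

For the finitely many $k<k_0$, the resulting inequality holds whenever $x,y,v$ are small enough. Thus $v\in(Q+A)(x')$, and the rate of $Q+A$ is at least $1/2$.

*Case 2: $\dim B_1=\infty$.* Choose a weak*-null sequence of unit vectors $\xi_k\in B_1^*$, and take $y^*,u$ as in the preceding proof. Define

$$\phi(x)=\sup_k\big(\langle\xi_k,x\rangle-1/k\big),\qquad Q(x)=\{y:\langle y^*,y\rangle\le\phi(x)\}.$$

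The function $\phi$ is Lipschitz, and $0\le\phi(x)\le\|x\|$. Testing with $tu$ shows that the rate at the origin is at most $1$.

Adding $A$ to $Q$ replaces $\phi$ by $\phi+\zeta$, where $\zeta=A^*y^*$. The triangle inequality and weak* lower semicontinuity of the norm give

$$\liminf_k\|\xi_k+\zeta\|\ge\max\{1-\|\zeta\|,\|\zeta\|\}\ge\tfrac12.$$

Choose $k_0$ with $\|\xi_k+\zeta\|\ge1/3$ for $k\ge k_0$. If $\|x\|<1/k_0$, the terms with $k<k_0$ in the definition of $\phi(x)$ are negative and can be omitted. Hence

$$\sup_{\|z\|\le t}(\phi+\zeta)(x+z)\ge(\phi+\zeta)(x)+t/3\quad\text{for all }t>0.$$

For $y\in(Q+A)(x)$ and $v\ne y$, take $t=4\|v-y\|$. We obtain a point of $(Q+A)^{-1}(v)$ within distance $t$ of $x$. So the rate of $Q+A$ is at least $1/4$. □

## 4. Conclusion

The radius of the Aubin property under Lipschitz perturbations equals the reciprocal of its exact modulus for every closed-graph operator between Banach spaces. Typical perturbations produce the full loss allowed by the Lyusternik–Graves estimate.

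The same number determines the local worst-case bounds of Kantorovich type. For differentiable data this holds for all operators exactly when the domain is Asplund. On any other domain, such as $C[0,1]$ or $L^1[0,1]$, some operators with nonzero modulus remain regular under all differentiable perturbations, however large.

Theorems 3.2 and 3.8 concern small scales and starting points near the reference point. They do not decide the tangent case. They also do not give the exact convergence region of each choice of $L$ in (1.2), which may be smaller than the region of solvability.
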